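# The Price of Silence for the Age of Incorrect Information Is a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor tracks a Markovian source by requesting updates over a channel with success probability $\rho$. It pays $\lambda$ per request and minimizes the Age of Incorrect Information (AoII) plus its payments. Above a critical price $\lambda_l$, it is optimal never to transmit. Kriouile and Assaad computed $\lambda_l$ for a source that jumps uniformly among its states, and built their learning algorithm around this boundary. We ask what this price measures.

For every source whose return probabilities do not depend on the state, and over all causal policies, we prove that $\rho V\le\lambda_l\le\rho(\frac32V+\frac18)$, where $V$ is the variance of the AoII when no update is ever sent. Both bounds are attained. For reversible sources, $\lambda_l=\rho V$ unless some function of the source is a volatile two-state source. In particular, equality holds whenever the number of states is odd. We also extend the law to prices below $\lambda_l$, where a covariance replaces $V$ and an explicit randomized policy attains the lower bound.

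## I. Introduction

A remote monitor must balance the quality of its information against the energy spent to refresh it. The Age of Information [1] measures the time since the last update. The AoII [2] measures the time since the estimate was last correct. It can therefore return to zero without any transmission, when the source revisits the value held by the monitor.

In [2], the sensor sees the source and decides when to transmit. In [3], [4], the monitor decides, and it only knows the conditional mean of the AoII (MAoII). These works treat the *uniform source*, which stays in place with probability $p$ and moves to each of its $N-1$ other states with probability $r$. When $1-r\ge|p-r|$, the MAoII grows with the age, and [4, Theorem 5] shows that silence is optimal from the price

$$\lambda_l=\rho\,\frac{(N-1)(N+1-Nr)}{N^2r^2}\tag{1}$$

onwards. This boundary is the main obstacle to learning in [4], since a silent monitor collects no data. In the remaining case, $N=2$ and $r>2/3$, the MAoII oscillates.

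General sources have been studied since. For an error-free channel, [5] computes the optimal requests by policy iteration. For a discounted cost and a maximum a posteriori estimator, [6] gives finite approximations and computable bounds for each instance. For general age penalties, monotone [7] or not [8], the optimum is characterized by an equation involving the whole penalty sequence. To our knowledge, no formula for $\lambda_l$, and no two-sided bound with universal constants, is known beyond the uniform source.

Our starting point is that the fraction in (1) is a variance. Under silence, the stationary AoII of the uniform source is $0$ with probability $1/N$ and geometric with parameter $r$ otherwise, and its variance is exactly this fraction. We determine how far this holds for other sources, whose MAoII may oscillate with any period.

We use several classical ideas. The reduction to one update cycle is standard [7], [8]. Proposition 1 is an elementary fluctuation–dissipation relation in the sense of [9]. Our upper bound is a second-order relative of Lorden's renewal inequality [10], and, like the proof of that inequality in [11], it averages against the stationary law. For reversible sources we use Brown's interlacing representation [12] and the algebra of walk-regular graphs [13].

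Our contributions are the following.

- We locate the critical price between $\rho V$ and $\rho(\frac32V+\frac18)$, and show that both bounds are attained (Theorem 2).
- For reversible sources, we give a necessary and sufficient condition for $\lambda_l=\rho V$. Every exception contains the oscillating two-state source of [4] (Theorem 3).
- We extend the law to a sequence of cost levels running from permanent transmission to silence (Theorem 4).
- We prove that the MAoII is nondecreasing, so that age thresholds are optimal, for all symmetric random walks on a finite group if and only if the group has odd order (Theorem 1).

## II. System Model

### A. Network description

The source $X(t)$ is an irreducible Markov chain with $N\ge2$ states and transition matrix $P$. It may be periodic. In slot $t$, the monitor either schedules the sensor ($d(t)=1$) or stays idle ($d(t)=0$). A scheduled packet is delivered within the slot with probability $\rho\in(0,1]$, independently of everything else. As in [4], a delivery sets $\hat X(t)=X(t)$, and otherwise $\hat X(t)=\hat X(t-1)$. A free delivery takes place at time $0$.

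We write $z=1-\rho$, with the convention $0^0=1$. We denote by $G$ an independent geometric variable on $\{1,2,\dots\}$ with mean $1/\rho$.

**Assumption 1.** For every $j$, the return probability $u_j=P^j(x,x)$ does not depend on $x$.

This holds for the uniform source, for every random walk on a finite group or a vertex-transitive graph, and for irreducible products of such sources. We put $p=u_1$, and $u_j=0$ for $j<0$. The stationary law of $X$ is uniform, so the source is reversible exactly when $P$ is symmetric.

### B. MAoII metric

The AoII is $A(t)=t-\max\{s\le t:X(s)=\hat X(s)\}$. Let $\tau$ be the first return time of the source to its initial state, and let $q_k=\mathbb P(\tau>k)$.

In the absence of deliveries, the AoII is a Markov chain $(A_j)$ that moves from $k$ to $k+1$ with probability $q_{k+1}/q_k$, and to $0$ otherwise. We call it the *silent chain*. If the last delivery occurred $j$ slots ago, the MAoII is

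$$a_j=\mathbb E[A_j\mid A_0=0].$$

The silent chain has stationary law $\nu(k)=q_k/\mathbb E\tau$. We denote its mean by $m$ and its variance by $V$.

### C. Metric evolution

For a cost level $g\ge0$, the saving made in a cycle of length $L$ is

$$\gamma_g(L)=\sum_{j=0}^{L-1}(g-a_j),$$

with $\gamma_g(L)=0$ for $L\le0$. We write $\gamma=\gamma_m$. The next two statements hold for any law of $\tau$ with an exponentially bounded tail.

**Lemma 1.**

1. $\mathbb P(A_j=k\mid A_0=0)=u_{j-k}q_k$. In particular, $(a_j)$ is bounded.
2. For every integer $x$,
$$\sum_{k\ge0}q_k\,\gamma_g(x-k)=\sum_{k\ge0}q_k(g-k)(x-k)^+.\tag{2}$$
3. The sequence $\gamma_g(L)+L^2/2$ is convex on $\mathbb Z$.

**Proposition 1.** If the silent chain is stationary, then $\gamma(L)=V-\operatorname{Cov}(A_0,A_L)$ for $L\ge0$. Hence $0\le\gamma\le2V$, and the Cesàro mean of $\gamma$ is $V$.

*Proofs:* See Appendix A.

## III. Problem Formulation

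A causal policy chooses $d(t)$ from the monitor's past observations and private randomness. The optimal cost is

$$C^*(\lambda)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(A(t)+\lambda d(t)\big).$$

Silence costs $m$, so $C^*\le m$. For $0\le g\le m$, let

$$\lambda^*(g)=\inf\{\lambda\ge0:C^*(\lambda)\ge g\}$$

be the price at which the optimal cost reaches $g$. The *critical price* is $\lambda_l=\lambda^*(m)$.

### A. Structural results

Call a random cycle length $L\ge1$ *feasible* if $\mathbb EL<\infty$ and $\mathbb P(L=t)\le\rho\,\mathbb P(L\ge t)$ for all $t$. The *age threshold* $t$ idles for $t$ slots after each delivery and then schedules until success, so that $L=t+G$. The infinite threshold is silence. We define

$$\Lambda(g)=\sup_{L\text{ feasible}}\mathbb E\gamma_g(L),\qquad \varphi_g(t)=\mathbb E\gamma_g(t+G)\quad(t\in\mathbb Z).$$

Conditioning on the first attempt gives

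$$\varphi_g(t-1)=\rho\gamma_g(t)+z\varphi_g(t).\tag{3}$$

**Proposition 2.** Let $0\le g\le m$. Then $C^*(\lambda)<g$ if and only if $\lambda<\rho\Lambda(g)$, so $\lambda^*(g)=\rho\Lambda(g)^+$. If $(a_j)$ is nondecreasing, then $\Lambda(g)=\sup_{t\ge0}\varphi_g(t)$, and an age threshold is optimal at every price.

*Proof:* See Appendix B.

Let $\theta_1=1,\theta_2,\dots,\theta_N$ be the eigenvalues of $P$, in decreasing order when $P$ is symmetric.

**Theorem 1.** Let $P$ be symmetric. Then $(a_j)$ is nondecreasing in each of the following cases.

1. $\theta_N\ge-(1-p)/2$. This holds whenever $p\ge1/3$.
2. $P$ is invariant under a transitive permutation group of odd order.

Conversely, every group of even order carries an irreducible symmetric random walk with $a_2<a_1$.

*Proof:* See Appendix D.

For the uniform source, the first condition is equivalent to $1-r\ge|p-r|$. The two-state source shows that $1/3$ cannot be lowered.

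### B. The critical price

**Theorem 2.** For every source satisfying Assumption 1 and every $\rho\in(0,1]$,

$$\rho V\le\lambda_l\le\rho\Big(\frac32V+\frac18\Big).$$

The lower bound is attained whenever $a_j\le m$ for all $j$, and in particular whenever $(a_j)$ is nondecreasing. The upper bound is attained by the rotation $x\mapsto x+1 \bmod N$ for every even $N$.

*Proof:* See Section V.

The variance has a closed form. With $\theta_i=1-Nr$ for $i\ge2$, it gives back (1).

**Proposition 3.**
$$m=\sum_{i=2}^N\frac1{1-\theta_i},\qquad V=m^2+\sum_{i=2}^N\frac{1+\theta_i}{(1-\theta_i)^2}.$$

*Proof:* See Appendix C.

Let $P_x$ be $P$ with row and column $x$ removed, and let $\beta<1$ be its spectral radius.

**Theorem 3.** Let $P$ be symmetric. Then $\lambda_l\le\rho(V+\frac14)$, with equality if $\theta_N=-1$. Moreover, the following are equivalent:

1. $\lambda_l=\rho V$;
2. $a_j\le m$ for all $j$;
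3. $-\theta_N\le\beta$.

If they fail, the states split into two halves of equal size, and the half containing $X(t)$ evolves as the two-state uniform source with some $r>2/3$.

**Corollary 1.** If $P$ is symmetric and $N$ is odd, then $\lambda_l=\rho V$. For the simple random walk on a connected vertex-transitive graph, $\lambda_l=\rho(V+\frac14)$ if the graph is bipartite, and $\lambda_l=\rho V$ otherwise.

*Proofs:* See Appendix E.

**Remark 1.** For the oscillating two-state source, [4, Theorem 6] identifies the critical price with the limit of the intersection points computed in its Appendix E. That limit tends to $0$ as $r\to1$, which conflicts with Theorem 2. The conflict can be checked directly for $\rho=1$: transmitting in every slot costs $\lambda$, and this beats silence whenever $\lambda<m=1/(2r)$. We do not use that statement.

## IV. Prices Below the Critical Price

For an integer $n\ge0$, define the law

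$$\nu_n(k)=\frac{q_kz^{(k-n)^+}}{Z_n},\qquad Z_n=\sum_{k\ge0}q_kz^{(k-n)^+}.$$

It is the stationary law of the AoII when a sensor that sees the source, as in [2], transmits whenever the AoII would exceed $n$. For $A\sim\nu_n$, put

$$m_n=\mathbb EA,\qquad W_n=\operatorname{Cov}\big(A,\min(A,n)\big)=\mathbb E\big[(m_n-A)(n-A)^+\big].$$

We obtain $\nu_n$ by reweighting $\nu_{n+1}$ with a nonincreasing function, so $m_n$ is nondecreasing in $n$. The level $m_0$ is the mean AoII under permanent transmission, and $(m_n,W_n)\to(m,V)$. When $\rho=1$, $m_n$ and $W_n$ are the mean and variance of $\nu$ conditioned on $\{0,\dots,n\}$. Let

$$\Phi(W)=\min\Big\{2W,\ \frac32W+\frac18\Big\}.$$

**Theorem 4.** For every source satisfying Assumption 1, every $\rho\in(0,1]$ and every $n\ge0$,

$$\rho W_n\le\lambda^*(m_n)\le5\rho W_n.$$

If $\rho=1$, or if $(a_j)$ is nondecreasing, then $\lambda^*(m_n)\le\rho\Phi(W_n)$.

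The following policy costs exactly $m_n$ at the price $\rho W_n$. After each delivery, draw $A\sim\nu_n$ independently, idle for $(n-A)^+$ slots, and then schedule until success.

The bound $\rho\Phi(W_n)$ is attained when $\rho=1$, the source is the rotation, and $n<N$ is odd. Indeed, in that case $W_n=((n+1)^2-1)/12$, and the cycle length $(n+1)/2$ saves $(n+1)^2/8$. The constant $5$ is needed only for an oscillating MAoII on a lossy channel, and we do not claim that it is optimal.

## V. Proof of Theorems 2 and 4

Identity (2) gives certain averages of $\gamma_g$ exactly. The convexity in Lemma 1 then limits how far a single value can exceed such an average.

**Lemma 2.** Let $\psi:\mathbb Z\to\mathbb R$ grow at most linearly, with $\psi(t)+t^2/2$ convex. Let $B$ be integer-valued, with mean $c$ and variance at most $W$. If $\mathbb E\psi(x-B)\le W$ for $x=t+\lfloor c\rfloor$ and for $x=t+\lceil c\rceil$, then $\psi(t)\le\Phi(W)$.

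*Proof:* Let $J\in\{\lfloor c\rfloor,\lceil c\rceil\}$ have mean $c$ and be independent of $B$. Then $\operatorname{Var}J\le\frac14$. Since $B$ is an integer,
$$\operatorname{Var}B-\operatorname{Var}J=\mathbb E\big[(B-\lfloor c\rfloor)(B-\lfloor c\rfloor-1)\big]\ge0 .$$
The integer variable $t+J-B$ has mean $t$. Jensen's inequality gives
$$\psi(t)\le\mathbb E\psi(t+J-B)+\tfrac12(\operatorname{Var}B+\operatorname{Var}J)\le\tfrac32W+\tfrac12\min\{W,\tfrac14\}=\Phi(W).\qquad\blacksquare$$

**Lemma 3.** Let $0\le n\le\infty$. Let $m'$ and $V'$ be the mean and variance of $\nu$ conditioned on $\{k\le n\}$. Then $\gamma_{m'}(t)\le\Phi(V')$ for every integer $t$ with $0\le t\le n$.

*Proof:* First let $n=\infty$ and $A\sim\nu$. By (2), for every integer $x$,
$$\mathbb E\gamma(x-A)=\mathbb E[(m-A)(x-A)^+]=V-\operatorname{Cov}\big(A,(A-x)^+\big)\le V,$$
because $(A-x)^+$ is nondecreasing in $A$. Lemma 2 applies with $\psi=\gamma$ and $B=A$.

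For finite $n$, apply this case to the return time $\min(\tau,n+1)$. Its silent chain has the conditioned law as stationary law, and it has the same $a_j$ for $j\le n$. $\blacksquare$

### A. Proof of Theorem 2

The upper bound follows from Proposition 2 and Lemma 3 with $n=\infty$.

For the lower bound, let $U_R$ be uniform on $\{0,\dots,R-1\}$. The length $U_R+G$ is feasible, and Proposition 1 gives, for every fixed $j\ge0$,

$$\lim_{R\to\infty}\mathbb E\gamma(j+U_R+G)=V.\tag{4}$$

Thus $\Lambda(m)\ge V$.

If $a_j\le m$ for all $j$, then $\gamma$ is nondecreasing with Cesàro mean $V$. Hence $\gamma\le V$ and $\Lambda(m)=V$. A nondecreasing $(a_j)$ satisfies this condition, since its Cesàro mean is $m$.

For the rotation, $a_j=j\bmod N$ and $V=(N^2-1)/12$. Moreover $\gamma(L)=i(N-i)/2$, where $i=L\bmod N$. If $N$ is even, scheduling only at the ages congruent to $N/2$ modulo $N$ saves $N^2/8=\frac32V+\frac18$ per cycle. $\blacksquare$

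### B. The lower bound of Theorem 4

From now on $g=m_n$, $A\sim\nu_n$ and $\varphi=\varphi_g$. For $x\ge0$, put $D(x)=\sum_kq_k\varphi(x-k)$. Averaging (2) at $x+G$ gives

$$D(x)=\sum_kq_k(g-k)\,\mathbb E(x+G-k)^+.\tag{5}$$

We have $\mathbb E(n+G-k)^+=z^{(k-n)^+}\big((n-k)^++1/\rho\big)$ and $\mathbb E(g-A)=0$. Therefore $D(n)=Z_nW_n$.

By (3), $\varphi(-i)=z^i\varphi(0)$ for $i\ge0$. The feasible length $L=(n-A)^++G$ thus satisfies
$$\mathbb E\gamma_g(L)=D(n)/Z_n=W_n .$$
This proves $\Lambda(g)\ge W_n$. By (10) in Appendix B, the corresponding policy costs $g$ at the price $\rho W_n$.

### C. The upper bound for a nondecreasing MAoII

By (5), for $x\ge1$,
$$D(x)-D(x-1)=\sum_kq_k(g-k)z^{(k-x)^+}=Z_x(m_n-m_x).$$
Hence $D(x)\le D(n)=Z_nW_n$ for all $x\ge0$.

By Proposition 2, it suffices to bound $\varphi(t)$ for those $t\ge0$ with $\varphi(t)=\max_{0\le s\le t}\varphi(s)$. Fix such a $t$.

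We first show that $\gamma_g(s)\ge0$ for all $s\le t$. The sequence $\gamma_g$ is concave on $\{0,1,\dots\}$ and vanishes at $0$. If $\gamma_g(s)<0$ for some $1\le s\le t$, it is therefore strictly decreasing from $s$ onwards. Then $\varphi(t)<\gamma_g(t)$, and (3) gives $\varphi(t-1)>\varphi(t)$, a contradiction.

It follows from (3) that $\varphi(s-1)\ge z\varphi(s)$ for all integers $s\le t$. Hence $\varphi(x-k)\ge z^{k-n}\varphi(x-n)$ whenever $k>n$ and $x\le t+n$. With $B=\min(A,n)$, we obtain
$$\mathbb E\varphi(x-B)\le D(x)/Z_n\le W_n\qquad(0\le x\le t+n).$$

Also $\lceil\mathbb EB\rceil\le n$, and $\operatorname{Var}B\le W_n$ because $B$ and $A-B$ are both nondecreasing in $A$. The sequence $\varphi(t)+t^2/2$ is convex by Lemma 1. Lemma 2 now gives $\varphi(t)\le\Phi(W_n)$.

### D. The upper bound for an arbitrary MAoII

Fix a feasible $L$ with $s:=\mathbb E\gamma_g(L)>0$. Define

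$$b(y)=\sum_{j\ge0}u_j\,\mathbb P(L=y+j),\qquad S(y)=\sum_{x\ge y}b(x)=\sum_{j\ge0}u_j\,\mathbb P(L\ge y+j).$$

Feasibility gives $b(y)\le\rho S(y)$, that is, $S(y+1)\ge zS(y)$. Part 1 of Lemma 1 gives

$$\sum_yq_yb(y)=1,\qquad s=\sum_iq_i(g-i)S(i+1).\tag{6}$$

Next, put
$$H(y)=\sum_{i<y}q_i(g-i)\quad(0\le y\le n),\qquad H(y)=\sum_{i\ge y}q_iz^{i-y}(i-g)\quad(y>n).$$
Since $\mathbb EA=g$, we have

$$z^{(y-n)^+}H(y)=Z_n\,\mathbb E[g-A;\,A<y]\ge0.\tag{7}$$

Thus $H\ge0$. When $z=0$ and $y>n$, this follows instead from $g\le n$.

The quantity $q_i(g-i)$ equals $H(i+1)-H(i)$ for $i<n$, and $zH(i+1)-H(i)$ for $i\ge n$. The case $i=n$ uses $\mathbb EA=g$. As $H(0)=0$ and $H$ decays exponentially, summation by parts in (6) yields

$$s=\sum_{y\le n}H(y)b(y)-\sum_{y>n}H(y)\big(\rho S(y)-b(y)\big).\tag{8}$$

Both sums have nonnegative terms. We split the values of $A$ into three sets and bound the probability of each.

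**Step 1: $s\,\mathbb P(A\le n)\le2W_n$.** Let $Y(t)=\sum_{y\le n}u_{t-y}H(y)$, so that (8) gives $s\le\mathbb EY(L)$. By Lemma 1, $Y(t)=\gamma_g(t)$ for $t\le n$. For $t>n$, the renewal equation for $u$ gives $Y(t)=\mathbb EY(t-\tau)$. By induction, $Y\le\max_{0\le t\le n}\gamma_g(t)$.

Let $m',V'$ be as in Lemma 3. They are also the mean and variance of $A$ given $A\le n$, so $m'\le g$. Since $\gamma_g(t)=\gamma_{m'}(t)+(g-m')t$,

$$s\le\Phi(V')+(g-m')n.\tag{9}$$

If $\rho=1$, then $m'=g$ and $V'=W_n$, so (9) proves the theorem in that case. Assume from now on that $\rho<1$.

As $q_k$ is nonincreasing, $m'\le n/2$. Then (9) gives
$$s\le2\big[V'+(g-m')(n-m')\big]=2\,\mathbb E\big[(g-A)(n-A)\mid A\le n\big]=\frac{2W_n}{\mathbb P(A\le n)}.$$

**Step 2: $s\,\mathbb P(A\in I)\le W_n$, where $I=\{y>n:H(y)\ge sq_y\}$.** Write the left side of (8) as $s\sum_yq_yb(y)$. This gives
$$\sum_{y\le n}H(y)b(y)\ \ge\ s\Big[\sum_{y\le n}q_yb(y)+\rho\sum_{y\in I}q_yS(y)\Big].$$

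Let $Z_I=\sum_{y\in I}q_yz^{y-n}$. For $y\le n$ we have $q_y\ge q_n\ge\rho Z_I$. For $y>n$ we have $S(y)\ge z^{y-n}S(n+1)$. The bracket is therefore at least
$$\rho Z_I\Big[\sum_{y\le n}b(y)+S(n+1)\Big]=\rho Z_IS(0).$$

On the other hand, $b(y)\le\rho S(0)$ and $\sum_{y\le n}H(y)=Z_nW_n$. The left side is thus at most $\rho S(0)Z_nW_n$. Hence $sZ_I\le Z_nW_n$, as claimed.

**Step 3: $\mathbb P(A>n,\ A\notin I)\le\mathbb P(A\le n)$.** We may assume that there is a smallest $y_2>n$ with $H(y_2)<sq_{y_2}$. Then $q_y>0$ for all $y\le y_2$. By (6) and (8), some $y_1\in\{1,\dots,n\}$ satisfies $H(y_1)\ge sq_{y_1}$. Since $\nu_n$ is nonincreasing, (7) gives
$$\mathbb E[g-A;\,A<y_2]<s\nu_n(y_2)\le s\nu_n(y_1)\le\mathbb E[g-A;\,A<y_1].$$
So the conditional mean of $A$ on $[y_1,y_2)$ exceeds $g$, and its conditional mean outside this interval is below $g$. The former is at most $(y_1+y_2-1)/2$, again because $\nu_n$ is nonincreasing. The outer mean is therefore strictly less than $(y_1+y_2-1)/2$.

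Put $\alpha=\mathbb P(A<y_1)/\nu_n(y_2)$ and $\omega=\mathbb P(A\ge y_2)/\nu_n(y_2)$. Each point below $y_1$ has mass at least $\nu_n(y_2)$, and each point from $y_2$ onwards has mass at most $\nu_n(y_2)$. Hence $\alpha\ge y_1$ and
$$\mathbb E[A\mid A<y_1]\ge\frac{y_1(y_1-1)}{2\alpha},\qquad\mathbb E[A\mid A\ge y_2]\ge y_2+\frac{\omega-1}2 .$$
The second bound holds because adding an independent uniform variable on $[0,1]$ produces a conditional density at most $1/\omega$ on $[y_2,\infty)$.

Suppose that $\omega\ge\alpha$. Then the outer mean is at least the average of these two conditional means, hence at least
$$\frac12\Big[y_2+\frac{\alpha-1}2+\frac{y_1(y_1-1)}{2\alpha}\Big]\ge\frac{y_1+y_2-1}2.$$
The last inequality is equivalent to $(\alpha-y_1)(\alpha-y_1+1)\ge0$. This is a contradiction. Thus $\mathbb P(A\ge y_2)<\mathbb P(A<y_1)$, which proves Step 3.

Combining the three steps,
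$$s\le s\big[2\,\mathbb P(A\le n)+\mathbb P(A\in I)\big]\le5W_n .$$
Proposition 2 completes the proof of Theorem 4. $\blacksquare$

## VI. Numerical Results

The values below are evaluations of exact formulas. The first table gives critical prices and is valid for every $\rho$.

| Source | $V$ | $\lambda_l/\rho$ |
|---|---|---|
| Uniform, $N=5$, $r=0.1$ | 88 | 88 |
| Simple walk on the 5-cycle | 21.6 | 21.6 |
| Simple walk on the Petersen graph | 113.49 | 113.49 |
| Simple walk on the 4-cycle | 8.25 | 8.5 |
| Rotation, $N=6$ | 35/12 | 4.5 |

The second table illustrates Theorem 4 for the parameters $N=5$, $r=0.1$, $\rho=0.5$ used in [4]. Here $a_j=8+0.5^j-9\cdot0.9^j$, and the exact price comes from Proposition 2.

| $n$ | $m_n$ | $\rho W_n$ | $\lambda^*(m_n)$ | $\rho\Phi(W_n)$ |
|---|---|---|---|---|
| 1 | 0.77 | 0.22 | 0.28 | 0.39 |
| 5 | 2.12 | 1.99 | 2.49 | 3.05 |
| 10 | 3.65 | 5.74 | 7.03 | 8.67 |
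| 20 | 5.79 | 15.98 | 18.11 | 24.04 |
| $\infty$ | 8 | 44 | 44 | 66.06 |

## VII. Conclusion

The mean of the silent AoII is the cost of never transmitting. We have shown that its variance determines, within sharp bounds, the price at which never transmitting becomes optimal. Among reversible sources, the exact formula $\lambda_l=\rho V$ fails only in the presence of a volatile two-state component. A covariance plays the same role at lower prices.

Two questions remain open. The first is whether $5W_n$ can always be replaced by $\Phi(W_n)$ in Theorem 4. The second is what replaces $V$ without Assumption 1, when the monitor prefers to hold some states rather than others.

## Appendix A: Proof of Lemma 1 and Proposition 1

The event $\{A_j=k\}$ requires a return at time $j-k$ and none in the next $k$ slots. This gives part 1, and $a_j\le\sum_kkq_k$.

Let $f_k=q_k(g-k)$, and let $*$ denote convolution of sequences. By part 1, $(u*q)_j=1$ and $(u*f)_j=g-a_j$ for $j\ge0$. Hence
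$$\sum_{k\le j}q_k(g-a_{j-k})=(q*u*f)_j=\sum_{k\le j}f_k .$$
Summing over $0\le j<x$ gives (2).

The second difference of $\gamma_g$ is $0$ at negative integers, $g$ at $0$, and $a_{L-1}-a_L$ at $L\ge1$. The AoII grows by at most one per slot, so all these values are at least $-1$. This gives part 3.

Now let the silent chain be stationary, and put $c(j)=\operatorname{Cov}(A_0,A_j)$. The variable $\xi=1+A_0-A_1$ has mean $1$ and vanishes unless $A_1=0$. By the Markov property at time $1$, $\mathbb E[\xi A_{j+1}]=a_j$. Expanding the product gives
$$m+c(j+1)-c(j)=a_j .$$
Summing over $j<L$ yields $\gamma(L)=V-c(L)$. Finally, $|c(L)|\le V$, and $c$ has Cesàro mean $0$ by the mean ergodic theorem. $\blacksquare$

## Appendix B: Proof of Proposition 2

A feasible $L$ is realized by scheduling at age $t$ with probability $\mathbb P(L=t)/(\rho\,\mathbb P(L\ge t))$. Each cycle contains $1/\rho$ attempts on average. By the renewal-reward theorem, this policy costs

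$$g+\frac{\lambda/\rho-\mathbb E\gamma_g(L)}{\mathbb EL}.\tag{10}$$

Thus $\lambda<\rho\Lambda(g)$ implies $C^*(\lambda)<g$.

Conversely, let $\lambda\ge\rho\Lambda(g)$. Let $M(j)$ be the supremum of $\mathbb E\gamma_g(L)$ over feasible $L>j$. It is finite because $\gamma_g\le2V$. It is nonincreasing in $j$, and $M(0)\le\lambda/\rho$. Scheduling at age $j+1$ shows that
$$M(j)\ge\rho\gamma_g(j+1)+zM(j+1).$$
Also $M(j)\ge\varphi_g(j)\ge\gamma_g(j+1)-K$ for a constant $K$, since $\gamma_g$ has bounded increments.

Take any causal policy. At time $t$, let $j(t)$ be the age, and let $L_i$ be the lengths of the completed cycles. The properties of $M$ show that
$$\sum_i\big(\gamma_g(L_i)-\lambda/\rho\big)+M(j(t))$$
is a supermartingale. The expected number of deliveries is $\rho$ times the expected number of attempts, and $\mathbb EA(t)=\mathbb Ea_{j(t)}$. Hence
$$\mathbb E\sum_{t'\le t}\big(g-A(t')-\lambda d(t')\big)=\mathbb E\Big[\sum_i\big(\gamma_g(L_i)-\lambda/\rho\big)+\gamma_g(j(t)+1)\Big]\le M(0)+K.$$
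Dividing by $t$ gives $C^*(\lambda)\ge g$.

For any feasible $L$, telescoping $\mathbb P(L>t)\varphi_g(t)$ and using (3) gives
$$\mathbb E\gamma_g(L)=\varphi_g(0)+\sum_{t\ge1}\Big(\mathbb P(L\ge t)-\frac{\mathbb P(L=t)}\rho\Big)\big(\varphi_g(t)-\varphi_g(t-1)\big).$$
The coefficients lie in $[0,1]$. If $(a_j)$ is nondecreasing, then $\varphi_g$ is concave on $\{0,1,\dots\}$, so the right side is at most $\sup_{t\ge0}\varphi_g(t)$.

In that case, for every $g\in(C^*(\lambda),m]$, some age threshold costs less than $g$. By (10), the cost of threshold $t$ tends to $m$ as $t\to\infty$. Hence a finite threshold is optimal if $C^*(\lambda)<m$, and silence is optimal otherwise. $\blacksquare$

## Appendix C: Proof of Proposition 3

Let $U(s)=\sum_ju_js^j$ and $Q(s)=\sum_kq_ks^k$. Lemma 1 gives $U(s)Q(s)=1/(1-s)$. By Assumption 1, $u_j=\operatorname{tr}(P^j)/N$. With $R(s)=\sum_{i\ge2}(1-\theta_is)^{-1}$, the generating function of $\nu$ is therefore
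$$\frac{Q(s)}{Q(1)}=\frac1{1+(1-s)R(s)}.$$
Expanding at $s=1$ gives $m=R(1)$, which is Kemeny's constant, and $V=m^2+m+2R'(1)$. This proves Proposition 3. $\blacksquare$

We also record the representation used in the next two appendices. Let $P$ be symmetric, and let $\beta_1\ge\dots\ge\beta_{N-1}$ be the eigenvalues of $P_x$. By the Perron–Frobenius theorem, $\beta_1=\beta$ and $|\beta_i|\le\beta$. By Cauchy interlacing, $\theta_{i+1}\le\beta_i\le\theta_i$. The intervals $[\theta_{i+1},\beta_i]$ thus have disjoint interiors. Let $\Omega\subset[\theta_N,\beta]$ be their union, and write
$$\langle f\rangle=\sum_{i=1}^{N-1}\big(f(\beta_i)-f(\theta_{i+1})\big)=\int_\Omega f'(t)\,dt .$$

Cramer's rule gives $U(s)=\det(I-sP_x)/\det(I-sP)$. Hence the $\beta_i$ do not depend on $x$, and $Q(s)=\prod_i(1-\theta_{i+1}s)/(1-\beta_is)$. By Lemma 1,
$$(1-s)\sum_ja_js^j=\frac{sQ'(s)}{Q(s)}=\Big\langle\frac{ts}{1-ts}\Big\rangle .$$
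The value and the derivative of $sQ'(s)/Q(s)$ at $s=1$ are $m$ and $V$. Comparing coefficients and summing finite geometric series, we obtain

$$a_{j+1}-a_j=\langle t^{j+1}\rangle,\qquad m-a_j=\Big\langle\frac{t^{j+1}}{1-t}\Big\rangle,\qquad V-\gamma(L)=\Big\langle\frac{t^{L+1}}{(1-t)^2}\Big\rangle.\tag{11}$$

In particular, $\Omega$ has length $a_1=1-p$.

## Appendix D: Proof of Theorem 1

*Case 1.* For odd $j$, the function $t^j$ is increasing, so $\langle t^j\rangle\ge0$. For even $j\ge2$, its derivative is increasing. Since $\Omega\subset[\theta_N,1]$ has length $1-p$,
$$\langle t^j\rangle\ge(\theta_N+1-p)^j-\theta_N^j\ge0,$$
where the hypothesis gives $\theta_N+1-p\ge|\theta_N|$. We conclude by (11).

The matrix $(P-pI)/(1-p)$ is stochastic, so $\theta_N\ge2p-1$. This is at least $-(1-p)/2$ when $p\ge1/3$.

*Case 2.* We use a reflection principle. Fix a state $x$, and let $T_x\ge0$ be its hitting time. By (11),
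$$a_j-a_{j-1}=1-\big(\operatorname{tr}P^j-\operatorname{tr}P_x^j\big)=1-\sum_y\mathbb P_y\big(T_x\le j,\ X(j)=y\big).$$

Let $\sigma$ belong to the group, and put $y=\sigma^{-1}x$. Invariance and symmetry give $P^i(x,y)=P^i(\sigma x,x)=P^i(x,\sigma x)$ for all $i\ge0$. By the strong Markov property at $T_x$,
$$\mathbb P_y\big(T_x\le j,\ X(j)=y\big)=\mathbb P_y\big(T_x\le j,\ X(j)=\sigma x\big)\le P^j(\sigma^{-1}x,\sigma x)=P^j(x,\sigma^2x).$$

Now choose $\sigma$ uniformly. Squaring is a bijection in a group of odd order, so both $\sigma^{-1}x$ and $\sigma^2x$ are uniformly distributed states. Averaging shows that the sum over $y$ is at most $\sum_{y}P^j(x,y)=1$. Hence $a_j\ge a_{j-1}$.

*Converse.* A group of even order contains an element of order two. Let the walk use this element with probability $3/4$, and a uniform non-identity element otherwise. Then $p=0$ and $u_2\ge9/16$, so $a_2-a_1=1-2u_2<0$. $\blacksquare$

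## Appendix E: Proof of Theorem 3 and Corollary 1

*The bound.* For $L\ge1$, the function $t^{L+1}/(1-t)^2$ is increasing on $[0,1)$. It is monotone on $[-1,0]$, where it varies by $\frac14$. By (11), $\gamma(L)\le V+\frac14$.

By interlacing, $|\theta_i|\le\beta$ for $2\le i\le N-1$. Therefore (11) also gives

$$\gamma(L)=V+\frac{\theta_N^{L+1}}{(1-\theta_N)^2}+O(\beta^L).\tag{12}$$

If $\theta_N=-1$, scheduling only at large odd ages saves arbitrarily close to $V+\frac14$ per cycle. This proves equality in that case.

*$2\Rightarrow1$.* This is part of Theorem 2.

*$1\Rightarrow3$.* If $-\theta_N>\beta$, then (12) gives $\gamma(L_0)>V$ for some odd $L_0$. Schedule once at age $L_0$, and in case of failure use the cycle length $L_0+U_R+G$. By (4),
$$\Lambda(m)\ge\rho\gamma(L_0)+zV>V.$$

*$3\Rightarrow2$.* Let $f(t)=t^{j+1}/(1-t)$. It is increasing on $[0,1)$ and monotone on $[-1,0]$. Since $\Omega\subset[-\beta,\beta]$ contains $[\theta_2^+,\beta]$,
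$$m-a_j\ge f(\beta)-f(\theta_2^+)-\frac{\beta^{j+1}}{1+\beta}.$$
This is nonnegative if $\theta_2\le0$.

Suppose that $\theta_2>0$. The derivative of $\det(tI-P)$ is $\sum_y\det(tI-P_y)=N\det(tI-P_x)$, so $\beta$ is its largest root. Hence $\theta_2<\beta<1$ and
$$\frac1{1-\beta}=\sum_{i\ge2}\frac1{\beta-\theta_i}\ge\frac1{\beta-\theta_2}.$$
It follows that $1-\theta_2\ge2(1-\beta)$ and $\beta>\frac12$. Then
$$f(\beta)-f(\theta_2)\ge\frac{\beta^{j+1}}{2(1-\beta)}\ge\beta^{j+1},$$
and again $a_j\le m$.

*The two-state component.* Suppose that $-\theta_N>\beta$. Then $\theta_N$ is a simple eigenvalue, because $\theta_{N-1}\ge\beta_{N-1}\ge-\beta$. The orthogonal projection onto its eigenspace is a polynomial in $P$, so it has a constant diagonal by Assumption 1. The eigenvector $v$ can therefore be scaled to take the values $\pm1$. It is orthogonal to the constant vector, so each sign occurs $N/2$ times.

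The equation $Pv=\theta_Nv$ says that, from every state, the sign flips with probability $r=(1-\theta_N)/2$. Thus $v(X(t))$ is the two-state uniform source with parameter $r$.

The Rayleigh quotient of $P_x$ at the constant vector gives $\beta\ge1-(1-p)/(N-1)$. Since $2r-1>\beta$,

$$2(1-r)<\frac{1-p}{N-1}.\tag{13}$$

For $N=2$, we have $1-p=r$, and (13) reads $r>2/3$. For $N\ge4$, it gives $r>5/6$. This completes the proof of Theorem 3.

*Corollary 1.* If $N$ is odd, the states cannot be split into equal halves, so $\lambda_l=\rho V$. For a bipartite graph, $\theta_N=-1$, and Theorem 3 applies directly.

Finally, consider a non-bipartite vertex-transitive graph, of degree $d\le N-1$, and suppose that $\lambda_l>\rho V$. Some edge then joins two vertices on which $v$ has the same sign. Hence $1-r\ge1/d\ge1/(N-1)$, which contradicts (13). $\blacksquare$
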